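# Tight Bernoulli VAEs Have Only log₂ n + O(1) Free Parameters per Pixel

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder is consistent if its encoder can represent the posterior exactly, so that ELBO is tight. Shekhovtsov, Schlesinger and Flach showed that a consistent VAE with $n$ binary pixels and $m$ binary latent variables is a restricted Boltzmann machine (RBM), whatever the depth of its networks. This leaves $n(m+1)$ decoder parameters. We determine how far this restriction can be improved. For the uniform prior, the consistent set has dimension $n\min(m,\log_2 n)+O(n)$, and the same upper bound holds for every fixed prior. Equivalently, we find the largest dimension of a fiber of the RBM parametrization, up to $O(n)$. The method extends to other discrete exponential family encoders, including Markov random fields. We also construct non-deterministic $\varepsilon$-tight VAEs at distance $\Omega(\varepsilon^{1/(2m)})$ from the consistent set. Their known $O(\sqrt\varepsilon)$ closeness to an RBM therefore cannot be improved to closeness to a consistent VAE with any dimension-free exponent.

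## 1 Introduction

A variational autoencoder (VAE; Kingma & Welling, 2014; Rezende et al., 2014) models a data distribution $p_d(x)$ by a prior $p(z)$, usually fixed in advance, and a decoder $p_\theta(x\mid z)$. An encoder $q_\phi(z\mid x)$ stands in for the posterior. Training maximizes the evidence lower bound (ELBO) on the log-likelihood $L(\theta)=\mathbb E_{p_d}\log p_\theta(x)$. We use it in two forms:

$$
L_B(\theta,\phi)=L(\theta)-\mathbb E_{p_d}D_{\rm KL}\big(q_\phi(z\mid x)\,\|\,p_\theta(z\mid x)\big), \tag{1a}
$$

$$
L_B(\theta,\phi)=-H(p_d)-D_{\rm KL}\big(p_d(x)q_\phi(z\mid x)\,\|\,p(z)p_\theta(x\mid z)\big). \tag{1b}
$$

By (1a), ELBO penalizes decoders whose posteriors lie outside the encoder family. Trained decoders do adapt to this penalty (Cremer et al., 2018), so it matters which decoders avoid it.

Shekhovtsov et al. (2022) call these decoders the *consistent set*. Using a theorem of Arnold & Strauss (1991), they show that a consistent exponential family VAE is a harmonium, that is, a log-bilinear model. In the Bernoulli case it is an RBM. They also prove that non-deterministic, nearly tight VAEs are close to harmoniums.

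The latent marginal of the harmonium must also equal the given prior. This requirement underlies the complementary priors of Hinton et al. (2006). For priors in the encoder family, Sokoloski (2024) expresses it as a necessary and sufficient *conjugation equation* and gives families of solutions. For linear Gaussian VAEs with diagonal encoders it only asks for orthogonal decoder columns (Lucas et al., 2019). For Bernoulli VAEs it is a system of exponentially many nonlinear equations, and to our knowledge the dimension of its solution set has not been determined.

This solution set is a fiber of the map from RBM parameters to the marginal of one layer. Cueto et al. (2010) and Montúfar & Morton (2017) found the dimension of the RBM model, and hence that of a *generic* fiber. Their results do not cover the uniform prior, whose fiber is singular and has positive dimension even when generic fibers are finite.

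In this paper we bound the dimension of every fiber and give a matching construction for factorized priors. The consistent set gains about one parameter per pixel with each latent bit until $m\approx\log_2 n$. All further bits together add only $O(1)$ parameters per pixel. We then show that nearly tight VAEs can approach this set much more slowly than they approach harmoniums.

## 2 Problem Statement

We fix a strictly positive prior $p(z)$ and let the encoder and decoder networks compute arbitrary functions. Decoders that define the same conditional distribution are identified. Following Shekhovtsov et al. (2022), the consistent set is

$$
\Theta_\Phi=\{\theta \mid \exists\phi:\ q_\phi(z\mid x)=p_\theta(z\mid x)\ \text{ for all } x,z\}.
$$

We ask for its dimension, the number of directions in which a decoder can vary while ELBO stays tight. In our setting $\Theta_\Phi$ is semialgebraic after a change of coordinates, and its dimension is the largest dimension of a manifold that it contains.

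Our upper bounds apply to every architecture. Our constructions use only affine networks.

## 3 Theoretical Analysis

We consider conditionally independent binary observations, called pixels, and a discrete exponential family encoder. Let $\zeta(a)=\log(1+e^a)$.

**Assumption 1.** Let $\mathcal X=\{0,1\}^n$, let $\mathcal Z$ be finite, and let

$$
p_\theta(x\mid z)=\exp\Big[\langle x,f(z)\rangle-\sum_{i=1}^n\zeta(f_i(z))\Big],\qquad
q_\phi(z\mid x)\propto h(z)\exp\langle\psi(z),g(x)\rangle .
$$

Here $f$ and $g$ are arbitrary and $h>0$. The statistics $\psi:\mathcal Z\to\mathbb Z^d$ have linearly independent components, one of which is the constant 1. We denote their real span by $\mathcal E$.

The *Bernoulli VAE* is the case $\mathcal Z=\{0,1\}^m$, $h=1$, $\psi(z)=(1,z)$. There $\mathcal E$ consists of the affine functions.

**The prior constrains the consistent set.** We start from a known characterization.

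**Proposition 1** (cf. Shekhovtsov et al., 2022; Sokoloski, 2024). *Let $\rho(z)=p(z)/h(z)$. A decoder is consistent if and only if $f_i(z)=\langle\theta_i,\psi(z)\rangle$ for some $\theta_1,\dots,\theta_n\in\mathbb R^d$ and*

$$
\sum_{i=1}^n\zeta\circ f_i-\log\rho\ \in\ \mathcal E. \tag{2}
$$

*Proof.* By Bayes' rule, consistency means that $\langle x,f\rangle-\sum_i\zeta\circ f_i+\log\rho\in\mathcal E$ for all $x$. Taking $x=0$ and the unit vectors gives necessity. Linearity gives sufficiency. ∎

We therefore regard $\Theta_\Phi$ as a subset of $\mathbb R^{n\times d}$. Theorem 1 of Shekhovtsov et al. gives the first condition. That condition suffices if the prior may be adapted freely to the decoder, but a fixed prior also requires (2).

For a Bernoulli VAE, (2) consists of $2^m-m-1$ equations in $n(m+1)$ unknowns. Counting them gives no upper bound on the dimension, because they can be redundant. For example, under the uniform prior they all hold, with zero Jacobian, at every decoder that ignores $z$.

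**Dimension of the consistent set.** Norms of functions on $\mathcal Z$ are taken with respect to the uniform probability measure.

**Theorem 1.** *Under Assumption 1, let $K$ satisfy $\|\ell\|_2\le K\|\ell\|_1$ for all $\ell\in\mathcal E$, and let*

$$
\kappa=\max\Big\{\dim\{\ell\in\mathcal E:\ \ell|_S=0\}\ :\ S\subseteq\mathcal Z,\ |S|\ge\frac{|\mathcal Z|}{9K^2n}\Big\}.
$$

*Then $\dim\Theta_\Phi\le n(\kappa+1)$ for every prior.*

The proof is in Appendix A.1. For Bernoulli VAEs, both $K$ and $\kappa$ are bounded independently of $m$, and the resulting estimate has the correct leading constant.

**Theorem 2.** *For a Bernoulli VAE with any prior,*

$$
\dim\Theta_\Phi\le n\min(m+1,\ \log_2 n+6).
$$

*If the prior is factorized, in particular if it is uniform, then also*

$$
\dim\Theta_\Phi\ge n\min(m,\ \lfloor\log_2 n\rfloor).
$$

Theorem 2 and the following two corollaries are proved in Appendix A.2.

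**Corollary 1.** *Fix $n$, $m$ and the prior of a Bernoulli VAE. There is a set $\mathcal D$ of distributions on $\{0,1\}^n$, of dimension at most $n(\log_2 n+6)$, such that for every strictly positive $p_d\notin\mathcal D$ and every $\alpha>0$,*

$$
\sup L_B<-H(p_d).
$$

*The supremum is over all decoders and all encoders with $q_\phi(z\mid x)\ge\alpha$.*

By comparison, the data distributions of RBMs of the same size have dimension $\min(2^n-1,\ nm+n+m)$ (Montúfar & Morton, 2017, Corollary 26).

**Corollary 2.** *In an RBM with $n$ hidden units and any number of visible units, the parameters that produce any one visible distribution form a set of dimension at most $n(\log_2 n+6)$. With at least $\log_2 n$ visible units, the uniform distribution attains this bound up to $7n$.*

**Nearly tight VAEs can approach consistency very slowly.** We recall the approximate notion used by Shekhovtsov et al.

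**Definition 1.** A VAE is *$\varepsilon$-tight* if $L(\theta)-L_B(\theta,\phi)\le\varepsilon$.

Fix the dimensions, a strictly positive $p_d$, and a positive lower bound on the encoder and the posterior. Their Theorem 2 then places an $\varepsilon$-tight VAE within $O(\sqrt\varepsilon)$ of a harmonium. That harmonium need not satisfy (2), and the conclusion fails if it is required to.

**Theorem 3.** *For infinitely many $m$ there are $n=O(m^3\log m)$ and $c=c(m)>0$ such that, for all sufficiently small $\varepsilon>0$, some Bernoulli VAE with the uniform prior has the following properties.*

1. *Its encoder and posterior are bounded from below by $2^{-m-1}$.*
2. *It is $\varepsilon$-tight for every data distribution.*
3. *Its joint distribution $p_\theta(x,z)$ has total variation distance at least $c\,\varepsilon^{1/(2m)}$ from that of every consistent Bernoulli VAE with a factorized prior.*

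Thus no bound of the form $C(n,m)\,\varepsilon^{\beta}$, with an absolute $\beta>0$, holds for the distance to the consistent set. The proof is in Appendix A.3.

### 3.1 Cases Analysis

We examine how the picture changes with the prior, the encoder and the decoder.

**Bernoulli VAE with a learned prior.** Let the prior range over a semialgebraic family of dimension $P$. The pairs of a prior and a consistent decoder form a semialgebraic set in the coordinates $(p,e^\theta)$. Theorem 2 bounds its fiber over each prior, so its dimension is at most $P+n(\log_2 n+6)$. To make an open set of affine decoders consistent, one therefore needs

$$
P\ge n(m-\log_2 n-5).
$$

When $m\gg\log n$, the prior needs almost as many parameters as the decoder. A pairwise Boltzmann prior has only $P=m(m+1)/2$, which is too few when $\log n\ll m\ll n$.

**Bernoulli-MRF VAE.** Let $\mathcal E$ consist of the polynomials of degree at most $k$ on $\{0,1\}^m$, so that $d=\sum_{j\le k}\binom mj$. Bonami's inequality states that $\|\ell\|_4\le3^{k/2}\|\ell\|_2$ on $\mathcal E$ (O'Donnell, 2014, Chapter 9). Together with Hölder's inequality it allows $K=3^k$.

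Put $b=\lceil\log_2(9^{k+1}n)\rceil$ and suppose $b\le m$. On any set of at least $2^{m-b}$ points of the cube, the monomials of degree at most $k$ have rank at least $\sum_{j\le k}\binom{m-b}{j}$ over $\mathbb F_2$ (Keevash & Sudakov, 2005; Ben-Eliezer et al., 2012). The same lower bound then holds over $\mathbb R$. So $\kappa$ is at most the number of these monomials that involve one of $b$ given variables, which is at most $kbd/m$. Theorem 1 yields

$$
\dim\Theta_\Phi\le n+\frac{kb}{m}\,nd .
$$

For fixed $k$, only a fraction $O(\log n/m)$ of the $nd$ harmonium parameters remains free. The statistics of the RBM encoders of Vahdat et al. (2020) span a subspace of the case $k=2$. With two equal groups of latent variables, at most $O(nm\log n)$ of about $nm^2/4$ parameters remain.

**Gaussian decoder.** Keep binary latent variables, the uniform prior and a factorized encoder, but let $p(x\mid z)=\mathcal N(Wz+u,\sigma^2I)$. The analogue of (2) asks that $\|Wz+u\|^2$ be affine on the cube. This means that the columns of $W$ are orthogonal. For $m\le n$ the solutions have dimension $n(m+1)-\binom m2$. The logarithm in Theorem 2 thus depends on the decoder family, and conditional independence alone does not explain it.

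## 4 Examples

### 4.1 Artificial Example

Take $m=2$ and the uniform prior. Condition (2) asks that the coefficient of $z_1z_2$ in $\sum_i\zeta(f_i(z))$ vanish.

A pixel with logit $w(z_1+z_2-1)$ contributes $2\log\cosh(w/2)$ to this coefficient. For $w\ne0$ this one-pixel decoder is affine but inconsistent, which is the familiar explaining-away effect. A second pixel with logit $w(z_1-z_2)$ contributes $-2\log\cosh(w/2)$ and restores consistency. With $m$ latent variables, such cancellations must occur at all orders simultaneously.

### 4.2 A Model of Typical Size

For $n=784$ and $m=200$, an affine decoder has $157{,}584$ parameters. The estimates in Appendix A.2 apply with $r=9$ and $\kappa\le14$. Under the uniform prior they give

$$
7{,}338\le\dim\Theta_\Phi\le11{,}760.
$$

Both bounds stay the same for every $m\ge9$. This does not mean that only a few latent variables can be active: for $m=n$, the decoder $f_i(z)=z_i$ is consistent and uses all of them.

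## 5 Conclusions

The harmonium characterization shows that depth cannot enlarge the consistent set. We have shown that, for Bernoulli VAEs with a factorized prior, latent width beyond $\log_2 n$ does not increase its dimension either, up to $O(n)$. No other fixed prior gives a larger dimension to this accuracy. A learned prior adds at most one dimension to the bound for each of its own parameters. Finally, a small ELBO gap controls the distance to a harmonium much better than the distance to a tight VAE. Limitations and open questions are collected in Appendix B.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

The idea is as follows. If the consistent set were too large, we could freeze $\kappa+1$ generic parameters in each pixel that still varies and retain a curve of solutions. On this curve, the functions $1+e^{f_i(z)}$ have as many zeros as poles. At any one point of the curve, the frozen parameters allow zeros for only a small fraction of the states $z$. Equation (2) ties these zeros to the poles, whose orders cannot be concentrated on so few states.

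We use standard facts about a function field $F$ of one variable over an algebraically closed field $\Bbbk$ (Stichtenoth, 2009, Chapter 1). Such an $F$ is the field of rational functions on a smooth projective curve over $\Bbbk$. For a point $v$ of the curve and $y\in F\setminus\{0\}$, let $v(y)\in\mathbb Z$ be the order of $y$ at $v$, positive at zeros and negative at poles.

- **(V1)** We have $v(yy')=v(y)+v(y')$, and $v$ vanishes on nonzero constants. If $1+y\ne0$, then $v(1+y)\ge\min(0,v(y))$, with equality when $v(y)\ne0$.
- **(V2)** For each $y$, only finitely many $v(y)$ are nonzero, and $\sum_v v(y)=0$.
- **(V3)** If $y\notin\Bbbk$, then $v(y)\ne0$ for some $v$.

Let $\mu$ be the uniform probability measure on $\mathcal Z$, and put $\delta=1/(9K^2n)$.

**Step 1: an algebraic formulation.** Set $t_{ij}=e^{\theta_{ij}}$ and write $t_i^u=\prod_jt_{ij}^{u_j}$ for $u\in\mathbb Z^d$. Condition (2) says that, for a unique positive vector $s\in\mathbb R^d$,

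$$
\prod_{i=1}^n\big(1+y_i(z)\big)=\rho(z)\,s^{\psi(z)}\quad\text{for all }z,
\qquad\text{where } y_i(z)=t_i^{\psi(z)}. \tag{3}
$$

In particular, $\Theta_\Phi$ is semialgebraic in the coordinates $t$.

Let $Y$ be the set of solutions $(t,s)$ of (3) with nonzero complex coordinates. A semialgebraic set has the same dimension as its Zariski closure (Bochnak et al., 1998, Section 2.8). Hence $\dim\Theta_\Phi\le\dim_{\mathbb C}Y$.

Suppose that an irreducible component $Y_0$ of $Y$ has dimension $D>n(\kappa+1)$. From now on, regard the coordinates $t_{ij},s_j$ as elements of the field $\mathbb C(Y_0)$, which has transcendence degree $D$ over $\mathbb C$. By (3), every $1+y_i(z)$ is nonzero in this field.

The vectors $\psi(z)$ span $\mathbb Q^d$. So (3) expresses a positive power of each $s_j$ as a rational function of $t$. Thus $\mathbb C(Y_0)$ is algebraic over $\mathbb C(t)$.

**Step 2: freezing parameters.** For $i=1,\dots,n$ in turn, choose $B_i\subseteq\{t_{i1},\dots,t_{id}\}$ maximal subject to two conditions: $|B_i|\le\kappa+1$, and all coordinates chosen so far are algebraically independent over $\mathbb C$.

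Fewer than $D$ coordinates are chosen. Extend them by further coordinates of $t$ to a transcendence basis, and let $\tau$ be one of the added coordinates. Inside an algebraic closure of $\mathbb C(Y_0)$, let $\Bbbk$ be the algebraic closure of the field generated over $\mathbb C$ by the other $D-1$ basis elements.

Then $F=\Bbbk(t,s)$ is a function field of one variable over $\Bbbk$, and $\tau\notin\Bbbk$. By maximality of $B_i$, each pixel $i$ satisfies one of the following:

- **(a)** All coordinates of $t_i$ lie in $\Bbbk$.
- **(b)** The set $B_i$ consists of $\kappa+1$ coordinates that lie in $\Bbbk$ and are algebraically independent over $\mathbb C$.

**Step 3: few states share a zero.** For a point $v$ of the curve, let

$$
S_{iv}=\{z:\ v(1+y_i(z))>0\}.
$$

We claim that

$$
\mu(S_{iv})<\delta\quad\text{for all }i,v. \tag{4}
$$

In case (a), each $1+y_i(z)$ is a nonzero constant, so $S_{iv}$ is empty.

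In case (b), suppose $\mu(S_{iv})\ge\delta$. By the definition of $\kappa$, the vectors $\psi(z)$ with $z\in S_{iv}$ span a subspace of $\mathbb Q^d$ of codimension at most $\kappa$. This subspace has a nonzero vector in common with the $(\kappa+1)$-dimensional coordinate subspace indexed by $B_i$. Clearing denominators gives

$$
0\ne u=\sum_{z\in S_{iv}}c_z\psi(z),\qquad c_z\in\mathbb Z,
$$

with $u$ supported on the indices of $B_i$.

For $z\in S_{iv}$, the function $y_i(z)$ takes the value $-1$ at $v$. Hence $t_i^u=\prod_zy_i(z)^{c_z}$ takes the value $\pm1$ there. But $t_i^u\in\Bbbk$ is constant, so $t_i^u=\pm1$. This contradicts the algebraic independence of $B_i$ and proves (4).

**Step 4: comparing zeros and poles.** Define the following functions of $z$:

$$
\ell_{iv}(z)=v(y_i(z))=\sum_jv(t_{ij})\psi_j(z),\qquad
e_{iv}(z)=v(1+y_i(z))-\min(0,\ell_{iv}(z)).
$$

Then $\ell_{iv}\in\mathcal E$. By (V1), $e_{iv}$ is nonnegative and vanishes outside $S_{iv}$. Put

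$$
E_v=\sum_ie_{iv},\qquad R_v=\frac12\sum_i|\ell_{iv}|.
$$

Apply $v$ to (3) and use $\min(0,\ell)=(\ell-|\ell|)/2$. The prior drops out, because $\rho(z)$ is a nonzero constant. We obtain

$$
E_v-R_v=\sum_j\Big(v(s_j)-\frac12\sum_iv(t_{ij})\Big)\psi_j\ \in\ \mathcal E. \tag{5}
$$

By (V2) and (5), $R_v=E_v=0$ for all but finitely many $v$, and $\sum_v(E_v-R_v)=0$. Both functions are nonnegative, so

$$
T:=\sum_v\|E_v\|_1=\sum_v\|R_v\|_1 .
$$

By (V3), $v(\tau)\ne0$ for some $v$. The components of $\psi$ are linearly independent, so some $\ell_{iv}$ is nonzero. Thus $0<T<\infty$.

The norm inequality on $\mathcal E$ gives $\|R_v\|_2\le\frac12\sum_i\|\ell_{iv}\|_2\le K\|R_v\|_1$. Applying it also to (5) gives

$$
\|E_v\|_2\le\|R_v\|_2+K\|E_v-R_v\|_1\le K\|E_v\|_1+2K\|R_v\|_1 .
$$

Hence $\sum_v\|E_v\|_2\le3KT$.

On the other hand, (4) shows that the support of $E_v$ has measure less than $n\delta$. By Cauchy–Schwarz, $\|E_v\|_1<\sqrt{n\delta}\,\|E_v\|_2$ whenever $E_v\ne0$. Summing over $v$ gives

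$$
T<3K\sqrt{n\delta}\;T=T,
$$

a contradiction. ∎

### A.2 Proof of Theorem 2 and Its Corollaries

**Upper bound.** The bound $n(m+1)$ follows from Proposition 1. For the other bound we estimate $K$ and $\kappa$.

For an affine function $\ell$ on the cube, $|\ell|$ is distributed as $|\sum_{j=0}^mc_j\xi_j|$ with independent uniform signs $\xi_j$. Expanding the fourth power gives $\|\ell\|_4^4\le3\|\ell\|_2^4$. Hölder's inequality $\|\ell\|_2^2\le\|\ell\|_1^{2/3}\|\ell\|_4^{4/3}$ then allows $K=\sqrt3$.

An affine subspace of codimension $j$ contains at most $2^{m-j}$ points of the cube, because some $m-j$ coordinates determine the others (Odlyzko, 1988). Thus $\kappa\le\log_2(27n)$, and Theorem 1 gives

$$
\dim\Theta_\Phi\le n\log_2(54n)<n(\log_2n+6).
$$

**Lower bound.** For a function $G$ on the cube, let

$$
J_S(G)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}G(\mathbf 1_U)
$$

be the coefficient of $\prod_{j\in S}z_j$ in its multilinear expansion. For a factorized prior, $\log\rho$ is affine, so (2) becomes

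$$
\sum_iJ_S(\zeta\circ f_i)=0\qquad\text{for all }|S|\ge2. \tag{6}
$$

We use one pixel per equation, following Younes (1996); see also Montúfar & Rauh (2017). The next lemma adds the regularity that we need.

**Lemma A.1.** *Let $|S|\ge2$ and $J\in\mathbb R$. There is an affine function $\ell$, depending only on the variables in $S$, such that $J_S(\zeta\circ\ell)=J$. It can be chosen so that the derivative of this coefficient with respect to the weight of one variable in $S$ is nonzero.*

*Proof.* Let $k=|S|$. Use bias $a$, give $k-1$ variables the weight $w$, and give the last one the weight $a'-a$. The coefficient equals $\Delta(a')-\Delta(a)$, where

$$
\Delta(a)=\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{k-1}j\zeta(a+jw).
$$

We have $\Delta(a)\to0$ as $a\to-\infty$. Also $\Delta(-(k-\frac32)w)=w/2+o(1)$ as $w\to\infty$. For large $w$, the range of $\Delta$ therefore contains the interval $I=(0,|J|+1)$.

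By Sard's theorem, the nonempty open interval $I\cap(I+J)$ contains a regular value $y$ of $\Delta$. Choose $a'$ and $a$ with $\Delta(a')=y$ and $\Delta(a)=y-J$. The derivative with respect to the last weight is $\Delta'(a')\ne0$. ∎

Let $r=\min(m,\lfloor\log_2n\rfloor)$, and set all weights of $z_{r+1},\dots,z_m$ to zero. This leaves $n(r+1)$ parameters and $Q=2^r-r-1<n$ equations in (6).

Assign a distinct pixel to each of the $Q$ sets $S$, and give all other pixels zero logits. Process the sets in order of decreasing size. For each $S$, use Lemma A.1 to make its pixel cancel the contribution of the earlier pixels to $J_S$. The pixel assigned to a set $S'$ affects $J_S$ only if $S\subseteq S'$, so later choices preserve earlier equations. We obtain a solution of (6).

At this solution, the Jacobian with respect to the $Q$ weights distinguished by Lemma A.1 is triangular with nonzero diagonal. By the implicit function theorem, $\Theta_\Phi$ contains a manifold of dimension $n(r+1)-Q>nr$. ∎

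**Proof of Corollary 1.** Let $\mathcal D$ be the set of marginals $p_\theta(x)$ with $\theta\in\Theta_\Phi$. The marginal is a rational function of $t$, so $\dim\mathcal D\le\dim\Theta_\Phi$.

Suppose that $L_B\to-H(p_d)$ along a sequence with $q_\phi\ge\alpha$. Along a subsequence, the encoders converge to a factorized $q\ge\alpha$. By (1b) and Pinsker's inequality, $p(z)p_\theta(x\mid z)$ converges to the strictly positive distribution $p_d(x)q(z\mid x)$. The decoder logits therefore have finite limits. The limiting decoder has posterior $q$ and marginal $p_d$, so $p_d\in\mathcal D$. ∎

**Proof of Corollary 2.** Regard $z$ as the visible layer and $x$ as the hidden layer. With visible biases $b$, the visible marginal is proportional to $\exp[\langle b,z\rangle+\sum_i\zeta(f_i(z))]$. It equals $p(z)$ for some $b$ exactly when (2) holds, and $b$ is then uniquely determined by $\theta$. Apply Theorem 2. ∎

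### A.3 Proof of Theorem 3

We combine shifted copies of one pixel so that their total log-partition function is quadratic to high order. Using shifted units to simplify a log-partition function is familiar from population coding (Ma et al., 2006). To find the shifts, we use the fixed point method for equal-weight quadrature (Bondarenko & Viazovska, 2010; Kane, 2015).

**Lemma A.2.** *For every $k\ge3$ there are $N=O(k^3\log k)$ real numbers $a_1,\dots,a_N$, with $N\ge1$, such that $\sum_l\zeta^{(j)}(a_l)=0$ for $3\le j\le k$.*

*Proof.* Let $V$ be the span of $\zeta^{(3)},\dots,\zeta^{(k)}$, with the supremum norm. Every $G\in V$ has $\int_{\mathbb R}G=0$. The variable $\omega=\zeta'(a)\in(0,1)$ satisfies $d\omega/da=\omega(1-\omega)$. Hence $G(a)=P(\omega)$ for a polynomial $P$ of degree at most $k$ with $P(0)=P(1)=0$.

Suppose $\|G\|=1/2$. Markov's polynomial inequality gives $|P'|\le k^2$ on $[0,1]$. We obtain three estimates:

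- $|G(a)|\le k^2\min(\omega,1-\omega)\le k^2e^{-|a|}$.
- $|P|\ge1/4$ on an interval of length $1/(2k^2)$. Since $da\ge4\,d\omega$, this gives $\int G^2\ge1/(8k^2)$.
- $G$ has at most $k$ monotone pieces, so its total variation is at most $k$.

With $b=\log(48k^4)$, the first two estimates imply

$$
\int_{-b}^bG(1+G)\ \ge\ \frac1{8k^2}-3k^2e^{-b}=\frac1{16k^2}.
$$

For any $G$ with $\|G\|\le1/2$, let $\nu_G$ be the probability measure on $[-b,b]$ with density proportional to $1+G$. Its normalizing constant is at most $3b$. Let $a_l(G)$ be its quantile of order $(l-\frac12)/N$, which is continuous in $G$.

Take $N=\lfloor48bk^3\rfloor+1$. For $\|G\|=1/2$, splitting $[-b,b]$ into $N$ intervals of equal $\nu_G$-mass gives

$$
\frac1N\sum_lG(a_l(G))\ \ge\ \int G\,d\nu_G-\frac kN\ \ge\ \frac1{48bk^2}-\frac kN\ >\ 0 .
$$

Fix an inner product on $V$ and define $\Lambda(G)\in V$ by $\langle\Lambda(G),\tilde G\rangle=\sum_l\tilde G(a_l(G))$ for all $\tilde G\in V$. The map $\Lambda$ is continuous on the ball $\|G\|\le1/2$, and $\langle\Lambda(G),G\rangle>0$ on its boundary.

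If $\Lambda$ had no zero, Brouwer's theorem would give a fixed point of $G\mapsto-\Lambda(G)/(2\|\Lambda(G)\|)$. That point would lie on the boundary and violate the last inequality. So $\Lambda(G)=0$ for some $G$, and the numbers $a_l(G)$ have the required property. ∎

**Construction.** Fix $k\ge3$, take the numbers from Lemma A.2, and put $A(u)=\sum_l\zeta(a_l+u)$. This function is analytic and positive, and it tends to 0 as $u\to-\infty$. It is therefore not a polynomial.

Let $m$ be the smallest integer at least 3 with $A^{(m)}(0)\ne0$. Then $m>k$, so infinitely many values of $m$ arise as $k$ varies. Moreover,

$$
A(u)=c_0+c_1u+c_2u^2+O(u^m),\qquad c_2>0.
$$

For small $\eta>0$, define $\gamma>0$ by $\log\cosh(\gamma/2)=c_2\eta^2$. The decoder $\theta_\eta$ has two kinds of pixels:

- for each $l\le N$, a pixel with logit $a_l+\eta\sum_{j=1}^mz_j$;
- for each pair $j<j'$, a pixel with logit $\gamma(z_j-z_{j'})$.

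There are $n=N+\binom m2=O(m^3\log m)$ pixels. From now on $m$ and $n$ are fixed, implied constants may depend on them, and $\eta\to0$. In particular, $\gamma=O(\eta)$.

**Tightness.** The term $c_2\eta^2(\sum_jz_j)^2$ contributes $2c_2\eta^2$ to the coefficient of each $z_jz_{j'}$. By the computation in Section 4.1, the pair pixels cancel these contributions exactly. Thus

$$
\sum_i\zeta(f_i(z))=\lambda(z)+R(z),
$$

where $\lambda$ is affine and $\max_z|R(z)|=O(\eta^m)$.

Take the factorized encoder $q(z\mid x)\propto\exp[\langle x,f(z)\rangle-\lambda(z)]$. The posterior is proportional to $q(z\mid x)e^{-R(z)}$. By Hoeffding's lemma, for every $x$,

$$
D_{\rm KL}\big(q(z\mid x)\,\|\,p_{\theta_\eta}(z\mid x)\big)
=\mathbb E_qR+\log\mathbb E_qe^{-R}
\le\frac{(\max R-\min R)^2}8\le C\eta^{2m}.
$$

Both conditional distributions tend to the uniform one. Properties 1 and 2 follow with $\eta=(\varepsilon/C)^{1/(2m)}$.

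**Distance from the consistent set.** Suppose that property 3 fails. Then, along a sequence $\eta\to0$, there are consistent VAEs with factorized priors whose joint distributions are within $o(\eta)$ of that of $\theta_\eta$. Their decoders $\theta'_\eta$ are affine by Proposition 1.

Each state $z$ has prior probability $2^{-m}$ in our construction, so the conditional pixel means of the two models differ by $o(\eta)$. The logits of $\theta_\eta$ are bounded, so the logits also differ by $o(\eta)$. Hence $\theta'_\eta-\theta_\eta=o(\eta)$.

For a logit $\ell(z)=a+\langle w,z\rangle$, repeated use of the fundamental theorem of calculus gives

$$
J_{\{1,\dots,m\}}(\zeta\circ\ell)=\Big(\prod_{j=1}^mw_j\Big)\int_{[0,1]^m}\zeta^{(m)}(a+\langle w,u\rangle)\,du .
$$

Apply this to each pixel of $\theta'_\eta$ and divide by $\eta^m$. For the $l$-th pixel of the first kind, the quotient tends to $\zeta^{(m)}(a_l)$. For a pair pixel, all weights are $O(\eta)$ and at least one is $o(\eta)$, because $m\ge3$. Its quotient tends to 0.

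The sum of the quotients therefore tends to $A^{(m)}(0)\ne0$. By (6), this sum is zero for every consistent decoder, a contradiction. ∎

## B Discussion

The tropical approach to RBMs (Cueto et al., 2010) replaces $\zeta$ by a piecewise linear function. In the notation of Appendix A.1, it keeps the term $\min(0,\ell_{iv})$, which is all that remains at generic tropical parameters. Our argument rests on the cancellation term $e_{iv}$. Summed over a complete curve of solutions, this term is as large as the piecewise linear one. Counting zeros against poles is classical in the study of equations over function fields, as in the Mason–Stothers theorem. Here it is combined with anti-concentration on the latent space.

Theorems 1 and 2 concern exact tightness. Corollary 1 gives a strictly positive loss in ELBO but does not quantify it. Theorem 3 shows one obstacle to a quantitative version: the gap can be as small as the $2m$-th power of the distance to the consistent set.

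Three questions remain open. First, we have no matching construction for MRF encoders of order $k\ge2$. Second, the multinomial decoder that Shekhovtsov et al. (2022) use for semantic hashing replaces the product in (3) by a sum, and our proof does not cover it. Third, the construction in Appendix A.2 makes any affine decoder consistent by adding $2^m-m-1$ pixels. We do not know whether polynomially many additional pixels suffice for a single pixel with generic weights.
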